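# Critical Subgraphs as the Origin of Slow Relaxation in Mean-Field Epidemics on Undirected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Degree-based theories of network stability predict that an endemic state above threshold recovers from perturbations in a time independent of the network size $N$. Here we determine when this is true for deterministic SIS dynamics with infection rate $\beta$ and unit recovery rate. We prove that the linear relaxation time is bounded over all connected, unweighted, undirected networks above threshold if and only if $1/\beta$ is not a limit point of graph spectral radii. The giant component of an Erdős–Rényi graph of any fixed mean degree above one exhibits every such divergence. Its relaxation time lies between two positive powers of $N$ for all $\beta\le(2+\sqrt5)^{-1/2}$. It is a power of $N$, whose exponent we compute, at an infinite sequence of isolated larger rates. It has order $\log^2N$ at $\beta=1/2$ and is bounded at all other rates. For random networks in which every degree between fixed values $m\ge3$ and $M$ has positive frequency, and no other degree occurs, we find polylogarithmic growth throughout the window $m<1/\beta<2\sqrt{M-1}$. The same growth laws hold for Michaelis–Menten regulatory dynamics.

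## I. INTRODUCTION

How quickly a large system returns to equilibrium, and which of its parts return last, is encoded in the rightmost eigenvalue of its Jacobian and the associated eigenvector. Following May [1], these have often been studied by treating the Jacobian as a random matrix. Meena *et al.* [2] instead derived its entries from the Barzel–Barabási equations

$$\frac{dx_i}{dt}=f(x_i)+\sum_jA_{ij}\,g(x_i)h(x_j),\tag{1}$$

expressing them through node degrees; see also [3]. Dawn *et al.* [4] combined this approach with the cavity method. They concluded that the least stable mode is either delocalized or sits on nodes of extreme degree.

One of their test cases is the Susceptible-Infectious-Susceptible (SIS) model

$$\frac{dx_i}{dt}=-x_i+\beta(1-x_i)\sum_jA_{ij}x_j .\tag{2}$$

Write $\Lambda(G)$ for the spectral radius of the adjacency matrix $A$ of a connected graph $G$. If $\beta\Lambda(G)>1$, then (2) has a unique positive fixed point, the endemic state, which is asymptotically stable [5, 6]. We denote the rightmost eigenvalue there by $-\gamma$, and call $\tau=1/\gamma$ the relaxation time. For large mean degree $\langle d\rangle$, Ref. [4] obtains

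$$-\gamma\approx\max\left\{1-\beta\langle d\rangle,\ \frac{d_{\min}}{\langle d\rangle}-1-\beta d_{\min}\right\}.\tag{3}$$

For $\beta\langle d\rangle>1$ this margin of stability does not depend on $N$. This raises a question: *for which infection rates does the margin survive as the network grows, and where is the slow mode when it does not?*

Earlier work on slow epidemic dynamics has concentrated on localization at the threshold [7] and on the Griffiths effect, in which rare supercritical regions delay extinction [8, 9]. Persoons *et al.* [10] bounded the convergence time of the mean prevalence in (2), and found numerically that it depends mainly on $\beta\Lambda(G)$. Closer in spirit to our work, Marcus, Turner and Bunin [11] showed that sparse competitive communities have infinitely many transitions, at couplings where individual finite trees become feasible and stable. We know of no earlier classification for the endemic state, which undergoes no bifurcation above threshold.

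Here we show that the answer is a classical set from spectral graph theory. Let $\mathcal H$ be the set of limit points of the spectral radii of finite graphs. Hoffman [12] and Shearer [13] proved that

$$\mathcal H=\{\alpha_1,\alpha_2,\dots\}\cup[\alpha_\infty,\infty),\qquad \alpha_k=z_k^{1/2}+z_k^{-1/2},\tag{4}$$

where $z_k$ is the positive root of $z^{k+1}=1+z+\dots+z^{k-1}$. The $\alpha_k$ increase from $\alpha_1=2$ to $\alpha_\infty=\sqrt{2+\sqrt5}$.

In Sec. II we show that a slow mode must live on an almost uninfected subgraph that is close to its own epidemic threshold. Conversely, a critical subgraph produces a slow mode if it is screened from the surrounding infection. In Sec. III we deduce that $\tau$ can diverge precisely when $1/\beta\in\mathcal H$, and we find how it grows on two ensembles of random networks. Proofs specific to these ensembles are in the appendices.

## II. CRITICAL SUBGRAPHS AND THE RIGHTMOST EIGENVALUE

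### A. Jacobian of the endemic state

Throughout, $G$ is finite, simple and connected, $\beta\Lambda(G)>1$, and $\alpha=1/\beta$. For $\alpha\ge2$ we define $\kappa\ge0$ by $\alpha=2\cosh\kappa$. We identify a set of nodes with its induced subgraph and put $\Lambda(\emptyset)=0$. Constants may depend on $\beta$ and on the ensemble, but never on $N$.

From now on $x$ denotes the endemic state. It satisfies

$$y_i:=\frac{x_i}{1-x_i}=\beta(Ax)_i .\tag{5}$$

The Jacobian has entries $J_{ii}=-(1+y_i)$ and $J_{ij}=\beta A_{ij}/(1+y_i)$. By the Perron–Frobenius theorem its leading eigenvector $r$ is positive, and

$$(1+y_i)^2r_i-\beta(Ar)_i=\gamma(1+y_i)r_i .\tag{6}$$

Consequently $\gamma=\min_{u\ne0}Q(u)/\|u\|_*^2$, where

$$Q(u)=\sum_i(1+y_i)^2u_i^2-\beta u^TAu,\qquad \|u\|_*^2=\sum_i(1+y_i)u_i^2 .$$

We use the standard ground-state inequality. Summing $2u_iu_j\le u_i^2x_j/x_i+u_j^2x_i/x_j$ over edges and applying (5) gives

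$$\beta u^TAu\le\|u\|_*^2,\qquad\text{so}\qquad Q(u)\ge\sum_iy_i(1+y_i)u_i^2 .\tag{7}$$

At a node where $x$ is smallest, (5) gives $1+y_i\ge\beta d_{\min}$. Hence

$$\gamma\ge\min_iy_i\ge\beta d_{\min}-1 .\tag{8}$$

For $0<\varepsilon<1$ let $S_\varepsilon=\{i:x_i<\varepsilon\}$. Applying (7) to vectors supported on this set yields

$$\beta\Lambda(S_\varepsilon)\le\frac1{1-\varepsilon}.\tag{9}$$

Finally, neighbours $i,j$ satisfy $y_i\ge\beta x_j$, and therefore

$$x_j\le(1+\alpha)x_i .\tag{10}$$

By (5) and (10), every node of $S_{1/2}$ has degree at most $D=2\alpha(1+\alpha)$.

### B. Location of slow modes

When $\gamma$ is small, (9) is nearly an equality.

**Lemma 1.** *For $0<\varepsilon<1$ we have $\beta\Lambda(S_\varepsilon)\ge1-5\gamma/\varepsilon$. The nodes outside $S_\varepsilon$ carry at most a fraction $\gamma/\varepsilon$ of $\|r\|_*^2$.*

*Proof.* Normalize $\|r\|_*=1$. Write $r=r'+r''$, where $r'$ is the restriction of $r$ to $S_\varepsilon$. Outside $S_\varepsilon$ we have $y_i\ge\varepsilon(1+y_i)$, so (7) gives

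$$\sum_{i\notin S_\varepsilon}(1+y_i)^2r_i^2\le\gamma/\varepsilon .$$

The left side bounds both $\|r''\|_*^2$ and $Q(r'')$. Since $Q$ is positive definite, $Q(r')\le2Q(r)+2Q(r'')\le4\gamma/\varepsilon$. Also $Q(r')\ge(1-\beta\Lambda(S_\varepsilon))\|r'\|_*^2$. Thus

$$1-\beta\Lambda(S_\varepsilon)\le Q(r')+\|r''\|_*^2\le5\gamma/\varepsilon.\qquad\square$$

If $\gamma\le1/4$, we may take $\varepsilon=\sqrt\gamma$ and combine this with (9):

$$\big|\beta\Lambda(S_{\sqrt\gamma})-1\big|\le5\sqrt\gamma .\tag{11}$$

A slow mode is therefore concentrated on nodes of bounded degree and vanishing prevalence, which together form an almost critical subgraph.

### C. Screened subgraphs

For the converse we need two inequalities. Since $y_i-x_i\ge x_i^2$, every vector $u\ge0$ satisfies

$$\sum_iu_ix_i^2\le x^T(\beta Au-u).\tag{12}$$

On nodes of degree at most $\Delta$ we have $y_i\le\beta\Delta$, and so $(1+y_i)^2-1\le Cx_i$ with $C=C(\beta,\Delta)$. If $u$ is a Euclidean unit vector supported on such nodes, the Cauchy–Schwarz inequality gives

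$$\gamma\le Q(u)\le1-\beta u^TAu+C\Big(\sum_iu_i^2x_i^2\Big)^{1/2}.\tag{13}$$

**Lemma 2.** *Let $F$ be a set of nodes of degree at most $\Delta$. Let $u\ge0$ be a unit vector supported on $F$, with $\beta(Au)_i\le u_i$ for $i\in F$. Put*

$$\delta=1-\beta u^TAu,\qquad\eta=\sum_{i\in F,\ j\notin F}A_{ij}u_i .$$

*Then $\gamma\le\delta+C\sqrt\eta$, with $C=C(\beta,\Delta)$.*

*Proof.* The right side of (12) is at most $\beta\eta$, and $u_i^2\le u_i$. Substitute in (13). $\square$

Here $\delta$ measures the distance of $F$ from criticality, and $\eta$ its exposure to outside infection. Nothing is assumed about the rest of the network.

### D. Distance to the infected region

The square root in Lemma 2 has a counterpart in the opposite direction, which will give exact exponents. Suppose $\alpha\ge2$ and $S_\varepsilon\ne G$, and define $\kappa_\varepsilon>0$ by $2\cosh\kappa_\varepsilon=\alpha/(1-\varepsilon)^2$. For each $i\in S_\varepsilon$ fix a shortest path from $i$ to the complement of $S_\varepsilon$. Let $\ell_i$ be its length and $o(i)$ its last node in $S_\varepsilon$.

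**Lemma 3.** *We have $\tau^2\le\varepsilon^{-2}(1+\alpha^2W)$, where*

$$W=\max_o\sum_{i:\,o(i)=o}\ell_i\,e^{\kappa_\varepsilon\ell_i}.$$

*Proof.* Multiplying (6) by $x_i$ and summing gives $\sum r_iy_i^2=\gamma\sum r_iy_i$. By Cauchy–Schwarz,

$$\sum_ir_iy_i^2\le\gamma^2\sum_ir_i .\tag{14}$$

Let $p_1=r_{o(i)},\dots,p_{\ell_i}=r_i$ be the values of $r$ along the path of $i$, and set $p_0=0$. Equation (6) implies $p_{j+1}+p_{j-1}\le2p_j\cosh\kappa_\varepsilon$, so

$$p_{j+1}-e^{-\kappa_\varepsilon}p_j\le e^{\kappa_\varepsilon}(p_j-e^{-\kappa_\varepsilon}p_{j-1})\le e^{j\kappa_\varepsilon}p_1 .$$

Hence $r_i\le\ell_ie^{\kappa_\varepsilon\ell_i}r_{o(i)}$. Now $y_{o(i)}\ge\beta\varepsilon$ by (5), and $y_j\ge\varepsilon$ outside $S_\varepsilon$. It follows that $\sum r_i\le\varepsilon^{-2}(1+\alpha^2W)\sum r_iy_i^2$, and (14) completes the proof. $\square$

## III. APPLICATIONS

### A. Arbitrary networks

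**Theorem 1.** *Fix $\beta>0$. The relaxation time is bounded over all finite connected graphs with $\beta\Lambda(G)>1$ if and only if $1/\beta\notin\mathcal H$.*

*Proof.* Suppose $\gamma_n\to0$ along graphs $G_n$. Then $|G_n|\to\infty$, because there are finitely many graphs of each size.

Take a component of $S_{\sqrt{\gamma_n}}$ of largest spectral radius, and let $F_n$ consist of all nodes within distance $k_n$ of it. Choose $k_n\to\infty$ so slowly that $(1+\alpha)^{k_n}\sqrt{\gamma_n}\to0$. Equations (9)–(11) give $\Lambda(F_n)\to\alpha$. The graph $F_n$ is connected and has at least $\min(k_n,|G_n|)$ nodes, so its number of edges $e_n$ diverges.

Delete the edge of $F_n$ on which the product of the Perron vector entries is smallest. The resulting graph $F_n'$ satisfies

$$(1-1/e_n)\Lambda(F_n)\le\Lambda(F_n')<\Lambda(F_n).$$

Both radii tend to $\alpha$, and for each $n$ at least one differs from $\alpha$. Thus $\alpha\in\mathcal H$.

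The converse follows from parts (ii)–(iv) of the next theorem. $\square$

### B. Erdős–Rényi networks

An ordinary sparse random graph exhibits every divergence that Theorem 1 allows. We write w.h.p. for "with probability tending to one as $N\to\infty$".

**Theorem 2.** *Fix $c>1$ and $\beta>0$. Let $G$ be the giant component of the Erdős–Rényi graph on $N$ nodes with edge probability $c/N$. Then w.h.p. $\beta\Lambda(G)>1$, and the following hold.*

*(i) If $\alpha\notin\mathcal H$, then $\tau=\Theta(1)$ w.h.p.*

*(ii) If $\alpha=2$, then $\tau=\Theta(\log^2N)$ w.h.p.*

*(iii) If $\alpha=\alpha_k$ with $2\le k<\infty$, then in probability*

$$\frac{\log\tau}{\log N}\longrightarrow\frac{\log z_k}{4(c-\log c)} .\tag{15}$$

*(iv) If $\alpha\ge\alpha_\infty$, there are constants $a_1,a_2>0$ with $N^{a_1}\le\tau\le N^{a_2}$ w.h.p.*

The proof is in Appendix B, and uses trees constructed in Appendix A. The resulting phase diagram is as follows.

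| Infection rate $\beta$ | Relaxation time $\tau$ |
|---|---|
| $0<\beta\le1/\alpha_\infty\approx0.4859$ | $N^{\Theta(1)}$ |
| $1/\alpha_2\approx0.4951$, $1/\alpha_3\approx0.4910$, … | power of $N$ with exponent (15) |
| $1/2$ | $\Theta(\log^2N)$ |
| all other values | $\Theta(1)$ |

As $\beta$ increases, the limiting margin of stability therefore opens and closes infinitely often. The rates at which this happens do not depend on the mean degree.

One might hope to extend (15) to a continuous formula in regime (iv). In general there is none.

**Proposition 1.** *Consider the setting of Theorem 2.*

*(a) For all $\alpha$ in a dense subset of $[\alpha_\infty,\infty)$, w.h.p. $\tau\ge N^{\kappa/[2(c-\log c)]-o(1)}$.*

*(b) For each $\bar\alpha$ there is $c_0$ such that, for $c\ge c_0$ and Lebesgue-almost every $\alpha\le\bar\alpha$, w.h.p. $\tau\le N^{3/c}$.*

For $\alpha>404$ we have $\kappa>6$, so the exponent in (a) exceeds that in (b). When $c\ge c_0$, the ratio $\log\tau/\log N$ therefore cannot converge to a function of $\alpha$ that is continuous anywhere in $(404,\bar\alpha)$. The proof, also in Appendix B, depends on how well $\alpha$ can be approximated by spectral radii of small graphs.

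### C. Networks with prescribed degrees

The screens used for Theorem 2 contain nodes of degree one and two. Slow modes persist when such nodes are excluded, in a window set jointly by the smallest and largest degrees.

**Theorem 3.** *Fix integers $3\le m<M$ and a rate $\beta>0$. Let $G$ be a uniformly random simple graph with a given degree sequence. Suppose all degrees lie in $\{m,\dots,M\}$, and each of these values is taken by a fraction of the $N$ nodes bounded away from zero. Then w.h.p. $G$ is connected and the following hold.*

*(i) If $\alpha<m$, then $\tau\le1/(\beta m-1)$.*

*(ii) If $m<\alpha<2\sqrt{M-1}$, then $\beta\Lambda(G)>1$ and $(\log N)^{a_1}\le\tau\le(\log N)^{a_2}$, for constants $a_1,a_2>0$.*

*(iii) If $\alpha>2\sqrt{M-1}$ and $\varepsilon_0>0$ is fixed, then $\tau\le C(\varepsilon_0)$ whenever $\beta\Lambda(G)\ge1+\varepsilon_0$.*

The proof is in Appendix C. The two ends of the window have different origins. A tree with degrees at most $M$ can be critical only if $\alpha\le2\sqrt{M-1}$, while layers of degree-$m$ nodes screen it exponentially well when $\alpha>m$.

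For example, take equally many nodes of each degree from 3 to 10, so that $\Lambda(G)\ge\langle d\rangle=6.5$. The relaxation time is bounded for $1/6.5<\beta<1/6$, diverges for $1/6<\beta<1/3$, and is bounded again for $\beta>1/3$. At $\beta=1/4$, inside the window, approximation (3) gives $\tau\approx1.6$.

### D. Regulatory dynamics

Consider the Michaelis–Menten member of (1), with $f(s)=-s$, $g(s)=\beta$ and $h(s)=s/(1+s)$. By (5), its positive fixed point is the vector $y$. Its Jacobian there is $-\mathbb 1+\beta A\,\mathrm{diag}\big((1+y_i)^{-2}\big)$, so its relaxation time is

$$\tau_{\rm reg}=\max_{u\ne0}\frac{\sum_i(1+y_i)^2u_i^2}{Q(u)} .$$

By (7), the numerator lies between $\|u\|_*^2$ and $\|u\|_*^2+Q(u)$. Hence

$$\tau\le\tau_{\rm reg}\le\tau+1,$$

and every boundedness criterion and growth law above holds for this model too.

## IV. CONCLUSION

We have identified a source of marginal stability that degree-based formulas do not capture: a critical subgraph screened from the rest of an active network. For the two models considered, almost critical subgraphs of low activity are the only source of slow linear relaxation, and they can cause it exactly when $1/\beta$ lies in the Hoffman–Shearer set. Our limit is $N\to\infty$ at fixed mean degree, so these results do not conflict with the accuracy of (3) in the simulations of Ref. [4].

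Several questions remain open. We have not found the exponents in Theorem 2(iv) or Theorem 3(ii), and we have not treated the two endpoints of the window in Theorem 3. Our theorems concern the slowest mode of the deterministic equations. Its effect on network averages, and on the stochastic contact process, would need separate study.

## APPENDIX A: CRITICAL TREES

Let $T(a,b,d)$ be the tree with three arms of lengths $a,b,d$ joined at a centre.

**Lemma 4.** *For each $\alpha\in\mathcal H\setminus\{2\}$ there is an infinite rooted tree with boundedly many nodes at each depth, carrying a positive solution of $A\phi=\alpha\phi$ that is $O(\rho^n)$ at depth $n$, for some $\rho<1$. For $\alpha=\alpha_k$ with $2\le k\le\infty$, one may take $T(1,k,\infty)$ and $\rho=e^{-\kappa}$.*

*Proof for $\alpha=\alpha_k$.* Put $\phi=1$ at the centre and $\phi=1/\alpha$ on the arm of length one. At depth $j$ put $\phi=e^{-\kappa j}$ on an infinite arm, and $\phi=\sinh((k+1-j)\kappa)/\sinh((k+1)\kappa)$ on an arm of finite length $k$. Only the equation at the centre remains. With $z=e^{2\kappa}$ it reads

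$$\frac z{z+1}=\frac{z^k-1}{z^{k+1}-1},$$

which for $z>1$ is the equation defining $z_k$. For $k=\infty$ it reads $z^2=z+1$, which gives $\alpha_\infty$.

*Proof for $\alpha>\alpha_\infty$.* We use Shearer's greedy caterpillar [13] and verify the exponential decay that we need. Put

$$q=e^{-\kappa},\qquad\Phi(t)=\alpha-1/t,\qquad t_+=q+1/\alpha,\qquad t_-=\Phi(t_+)-1/\alpha .$$

The condition $\alpha>\alpha_\infty$ is equivalent to $q^2+q^4<1$. This in turn is equivalent to each of

$$t_+<1/q,\qquad t_-t_+=(1-\alpha^{-2})(2+q^2)-1<1 .\tag{A1}$$

The fixed points of $\Phi$ are $q$ and $1/q$, so $\Phi(t_+)>t_+$ and $t_->q$.

Attach $n_k$ leaves to the $k$th node of a ray, and define

$$t_1=\alpha-n_1/\alpha,\qquad t_k=\Phi(t_{k-1})-n_k/\alpha .$$

At each step choose $n_k\ge0$ as large as possible subject to $t_k\ge q$. Then $n_k\le\alpha^2$ and $q\le t_k<t_+$. Moreover $t_k\le t_-$ whenever $k\ge2$ and $n_k\ge1$. The vector with $\phi_1=1$ and $\phi_{k+1}=t_k\phi_k$ on the ray, and $\phi_k/\alpha$ on the leaves at $k$, solves $A\phi=\alpha\phi$.

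The function $\zeta(t)=(t-q)/(1-qt)$ is increasing on $[q,1/q)$, and satisfies

$$\zeta(\Phi(t))=q^{-2}\zeta(t),\qquad\zeta(1/t)=1/\zeta(t).$$

By (A1), $\zeta(t_-)\zeta(t_+)<1$. Any $s,t\in[q,t_+]$ with $\zeta(s)\zeta(t)\le\zeta(t_-)\zeta(t_+)$ therefore have $st<1$. By compactness, $st\le\rho^2$ for a constant $\rho\in[q,1)$.

Cut the sequence $(t_k)$ into runs, starting a new run at each $k\ge2$ with $n_k\ge1$. If $t_k,\dots,t_l$ is an initial segment of any run but the first, then

$$\zeta(t_{k+j})\zeta(t_{l-j})=\zeta(t_k)\zeta(t_l)\le\zeta(t_-)\zeta(t_+)\qquad(0\le j\le l-k).$$

Hence $t_k\cdots t_l\le\rho^{\,l-k+1}$. The first run is either finite or constantly equal to $q$, because $\zeta$ is bounded on $[q,t_+]$. In both cases $\phi_k=O(\rho^k)$. $\square$

Let $T_n$ be this tree truncated at depth $n$, with one node of depth $n$ marked. It has $O(n)$ nodes and $e^{O(n)}$ automorphisms. Call a copy of a marked tree *pendant* if it is induced and is joined to the rest of $G$ by a single edge, at the marked node.

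For a pendant copy of $T_n$, apply Lemma 2 to the normalized restriction of $\phi$. Then $\delta=O(\rho^{2n})$ and $\eta=O(\rho^n)$, so

$$\gamma=O(\rho^{n/2}).\tag{A2}$$

The same vector shows that $\Lambda(T_n)\to\alpha$.

## APPENDIX B: ERDŐS–RÉNYI NETWORKS

Put $I=c-\log c$ and $p=c/N$. The following three facts hold w.h.p.

**(B1)** The giant component has diameter $O(\log N)$ [14].

**(B2)** No path of degree-two nodes has more than $(\log N+\log\log N)/I$ nodes.

Indeed, for $n=O(\log N)$ the expected number of such paths with $n$ nodes is at most $N^np^{n-1}(1-p)^{(n-2)(N-n)}=O(Ne^{-In})$.

**(B3)** If $T$ is a given marked tree with $n$ nodes and $Ne^{-In}\ge|\mathrm{Aut}\,T|\log^3N$, then the giant component contains a pendant copy of $T$.

To see this, generate the graph as the union of two independent rounds, the second with edge probability $1/(N\log N)$. Note that $n=O(\log N)$. After the first round there is w.h.p. a component $K$ of linear size. The number $X$ of components isomorphic to $T$ satisfies

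$$\mathbb EX=\Theta\big(Ne^{-In}/|\mathrm{Aut}\,T|\big),\qquad\mathbb E[X(X-1)]=(1+O(n^2/N))(\mathbb EX)^2 .$$

By Chebyshev's inequality we can w.h.p. select $\lceil\log^2N\rceil$ such components. W.h.p. the second round adds no edge inside their union. With probability at least of order $1/\log N$, a selected copy receives exactly one edge leaving the union, and this edge joins its marked node to $K$. These events are independent, so w.h.p. one occurs.

Applied to stars, (B3) shows that the largest degree of $G$ diverges. Thus w.h.p. $\beta\Lambda(G)>1$, and some node has $x_i\ge1/2$.

*Proof of Theorem 2(i).* The upper bound is the half of Theorem 1 already proved. A unit vector on a leaf $i$ gives $\gamma\le1+y_i\le1+\beta$.

*Proof of Theorem 2(iv).* Apply (B3) and (A2) to $T_n$, with $n$ a small multiple of $\log N$. This gives $\tau\ge N^{a_1}$. By (10) and (B1), $\min_ix_i\ge\frac12(1+\alpha)^{-O(\log N)}$, and (8) gives $\tau\le N^{a_2}$.

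*Proof of Theorem 2(iii).* Here $T_n=T(1,k,n)$ has $n+k+2$ nodes, and no nontrivial automorphism when $n>k$. We may therefore take $n=(1-o(1))\log N/I$ in (B3). Equation (A2) gives $\tau\ge N^{\kappa/(2I)-o(1)}$.

For the upper bound, fix $j$ with $\Lambda(T(1,j,j))>\alpha$. This is possible because these radii tend to $\alpha_\infty$. For all small $\varepsilon$, (9) shows that $S_{(1+\alpha)\varepsilon}$ contains no copy of $T(1,j,j)$.

Consider the part inside $S_\varepsilon$ of one of the shortest paths in Lemma 3. Suppose a node other than the first $j$ and last $j$ had a third neighbour. That neighbour would lie off the path, since shortest paths have no chords, and it would lie in $S_{(1+\alpha)\varepsilon}$ by (10). This would create the forbidden copy. All such nodes therefore have degree two.

It follows from (B2) that $\ell_i\le(1+o(1))\log N/I$. It also follows that at most $D^{2j}$ of these paths of each length end at a given node. Thus $W\le N^{\kappa_\varepsilon/I+o(1)}$, and Lemma 3 gives $\tau\le N^{\kappa_\varepsilon/(2I)+o(1)}$. Let $\varepsilon\to0$ and use $2\kappa=\log z_k$.

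*Proof of Theorem 2(ii).* By (B3) there is a path $0,1,\dots,L$ with $L=\Theta(\log N)$ whose interior nodes have degree two. Put $w_j=\sin^4(\pi j/L)$ on the path and $w=0$ elsewhere. The vector $\frac12Aw-w$ vanishes off the path. On the path, Taylor's theorem bounds it by $CL^{-2}\sqrt{w_j}+CL^{-4}$.

By (12) and Cauchy–Schwarz, $Y=\sum w_jx_j^2$ satisfies

$$Y\le CL^{-3/2}\sqrt Y+CL^{-3},$$

so $Y=O(L^{-3})$. For $u=w/\|w\|_2$ we then have $\sum u_j^2x_j^2=O(L^{-4})$ and $1-\frac12u^TAu=O(L^{-2})$. Equation (13) gives $\gamma=O(L^{-2})$.

For the other direction we use the classification of graphs of small spectral radius [15, 16]:

- No graph has spectral radius in $(2,2.006)$.
- A connected graph with $\Lambda\le2$ has at most two nodes of degree above two.
- A connected graph with $\Lambda<2$ is a path, a tree $T(1,1,n)$, or a tree $T(1,2,n)$ with $n\le4$.

With $s$ nodes, the two infinite families have radii $2\cos\frac\pi{s+1}$ and $2\cos\frac\pi{2s-2}$.

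Using (9), fix $\varepsilon$ so small that $\Lambda(S_{3\epsilon})<2.006$, and hence $\Lambda(S_{3\varepsilon})\le2$. Let $K$ be a component of $S_\varepsilon$, and let $K^+\subseteq S_{3\varepsilon}$ be $K$ together with its neighbours. Since $\Lambda(G)>2$, we have $K\ne G$, so $K^+\ne K$ and $\Lambda(K)<2$.

Thus $K$ contains a path on at least $|K|-1$ nodes. At most two of these have degree above two in $K^+$, and hence in $G$. By (B2), $|K|=O(\log N)$. Therefore $2-\Lambda(S_\varepsilon)\ge1/(C\log^2N)$, and Lemma 1 gives $\tau=O(\log^2N)$. $\square$

*Proof of Proposition 1(a).* Given $\alpha>\alpha_\infty$, delete all leaves beyond position $n$ from the caterpillar of Lemma 4. The adjacency operator of the remaining infinite tree has norm $\alpha'$ between $\Lambda(T_{n-1})$ and $\alpha$. Hence $\alpha'\to\alpha$ as $n\to\infty$.

This operator is a finite-rank perturbation of that of a ray, so its essential spectrum is $[-2,2]$. For large $n$, therefore, $\alpha'$ is an eigenvalue with a positive square-summable eigenvector. Along the bare ray this vector decays with ratio $e^{-\kappa'}$, where $\alpha'=2\cosh\kappa'$. Truncations at depth $l$ have $l+O(1)$ nodes and $O(1)$ automorphisms. The lower bound in Theorem 2(iii) now applies unchanged at $\alpha'$.

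*Proof of Proposition 1(b).* Let $\bar D=2\bar\alpha(1+\bar\alpha)$ and $n=O(\log N)$. The expected number of $n$-node subtrees whose nodes all have degree at most $\bar D$ in the graph is at most

$$\binom Nn n^{n-2}p^{n-1}\,\mathbb P\big(\mathrm{Bin}(N-n,p)\le\bar D\big)^n\le Ne^{-0.99cn},$$

provided $c\ge c_0(\bar\alpha)$. Requiring two further edges among these nodes multiplies the bound by $O(n^4/N^2)$. So w.h.p. every connected subset of $S_{1/2}$ has at most one cycle and at most $n_0=1.02\log N/c$ nodes.

There are $O(3^n)$ unlabelled trees on $n$ nodes [17], and hence $O(n^23^n)$ connected graphs with at most one cycle. By the Borel–Cantelli lemma, for almost every $\alpha$ there is $b_\alpha>0$ such that all these graphs $F$ satisfy $|\Lambda(F)-\alpha|\ge b_\alpha4^{-|F|}$. Equation (11) now gives $\tau=O(16^{n_0})=O(N^{2.83/c})$. $\square$

## APPENDIX C: NETWORKS WITH PRESCRIBED DEGREES

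We work in the configuration model, in which half-edges are paired uniformly at random. With bounded degrees the outcome is simple with probability bounded away from zero, so w.h.p. statements transfer to $G$. Since $m\ge3$, there is $\chi>0$ such that w.h.p. every node set $U$ has at least $\chi\min(|U|,N-|U|)$ outside neighbours [18, Sec. 5]. In particular $G$ is connected. Part (i) of Theorem 3 is (8).

*A critical tree with degrees in $[m,M]$.* Let $m<\alpha<2\sqrt{M-1}$. We build a critical core and surround it by $m$-regular layers. Attaching regular trees to a core is a familiar way to produce localized adjacency eigenvectors; see [19].

Let $\xi$ be the smaller root of $(m-1)\xi^2-\alpha\xi+1=0$. Since $\alpha>m$, we have $(m-1)\xi<1$. The two ends of an edge form level 0 of our tree, and each node at level $n$ has $k_n$ children, where

$$t_0=1,\qquad s_n=\alpha-\frac1{t_n},\qquad k_n=\min\{M-1,\lfloor s_n/\xi\rfloor\},\qquad t_{n+1}=\frac{s_n}{k_n}.$$

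By induction $t_n\ge\xi$, $s_n\ge(m-1)\xi$ and $k_n\ge m-1$. The vector equal to $t_0t_1\cdots t_n$ on level $n$ is a positive solution of $A\phi=\alpha\phi$.

If $k_n=\lfloor s_n/\xi\rfloor$, then $t_{n+1}<m\xi/(m-1)$. Otherwise $k_n=M-1$ and

$$t_n-t_{n+1}\ge\frac{2\sqrt{M-1}-\alpha}{M-1}>0 .$$

Hence $t_n<m\xi/(m-1)$ for all large $n$.

Let $E_n$ be the sum of $\phi_i\phi_j$ over edges between levels $n$ and $n+1$. For large $n$,

$$w_n:=\frac{E_n}{E_{n-1}}=s_nt_n=\alpha t_n-1<\frac1{m-1}+m\xi^2 .$$

The right side is below $7/9$ if $m\ge4$. It is at most $0.98$ if $m=3$ and $\xi\le2/5$.

In the remaining case $m=3$ and $2/5<\xi<1/2$, so $w_n<5/4$ and $M\ge4$. If $k_n=2$, then $s_n<3\xi<3/2$ and

$$w_n=\frac{s_n}{\alpha-s_n}<\frac3{2\alpha-3}<1 .$$

If $k_n\ge3$, then $t_n<3\xi/2$ and $\alpha=2\xi+1/\xi$ give

$$w_{n+1}<\frac13\Big(2\xi+\frac1\xi\Big)\Big(2\xi+\frac1{3\xi}\Big)-1<0.797 .$$

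The middle expression is convex in $\xi^2$, so the last inequality need only be checked at the two endpoints. It follows that $w_nw_{n+1}<0.997$. In every case, therefore, $E_n=O(\rho^n)$ for some $\rho<1$.

*Screening.* Let $F_n$ have levels $0,\dots,Bn$, with branching numbers $k_j$ for $j<n$ and $m-1$ afterwards. The integer $B$ is chosen below. Since $F_n$ is a subgraph of the infinite tree, $\Lambda(F_n)\le\alpha$. Testing with $\phi$ on levels $0,\dots,n$ gives $\Lambda(F_n)\ge\alpha-E_n$.

Fix $\alpha'\in(m,\alpha)$, and let $\xi'<1/(m-1)$ be the corresponding root. For large $n$ we have $\Lambda(F_n)\ge\alpha'$. The unit Perron vector of $F_n$ takes a single value $u_j$ on level $j$. Induction from the last level, with $u_{Bn+1}=0$, gives

$$\frac{u_j}{u_{j-1}}=\frac1{\Lambda(F_n)-(m-1)u_{j+1}/u_j}\le\xi'\qquad(n<j\le Bn).$$

Suppose $G$ contains an induced copy of $F_n$ in which only the last level has outside neighbours. Lemma 2 then applies with

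$$\delta=O(\rho^n),\qquad\eta\le2M^{n+1}\big((m-1)\xi'\big)^{(B-1)n}.$$

For a large enough constant $B$, this gives $\gamma=O(\rho^n)$.

*Lower bound in Theorem 3(ii).* Take $n=\Theta(\log\log N)$ with $M^{Bn+2}\le\sqrt{\log N}$, and let $X$ count the edges at the centre of such a copy. Each required degree is met with probability bounded below, so $\mathbb EX\ge Ne^{-O(\sqrt{\log N})}$. Switching two pairs changes $X$ by $O(\sqrt{\log N})$. Azuma's inequality for random pairings [20, Theorem 2.19] gives

$$\mathbb P(X=0)\le2\exp\Big(-\frac{(\mathbb EX)^2}{CN\log N}\Big)\to0 .$$

Thus $\tau\ge(\log N)^{a_1}$ w.h.p., once we know that the endemic state exists. The next step shows that it does.

*Upper bound in Theorem 3(ii).* Fix a finite complete $(M-1)$-ary tree $T$ with $\Lambda(T)>\alpha$. This is possible because the radii of such trees tend to $2\sqrt{M-1}$.

Starting from a given node, pair all half-edges of nodes at distance less than $R=\lceil C\log\log N\rceil$. This visits a polylogarithmic number of nodes. On the expansion event, and for $C$ large, at least $\log^2N$ of their half-edges remain unpaired.

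From these half-edges in turn, try to grow a copy of $T$ on unvisited nodes of degree $M$. Each attempt uses a bounded number of pairings, and succeeds with conditional probability bounded below. We can make order $\log^2N$ attempts, so all fail with probability $o(1/N)$. By a union bound, w.h.p. every node is within distance $O(\log\log N)$ of a copy of $T$.

In particular $\beta\Lambda(G)>1$. By (9), each copy contains a node with $x_i\ge\varepsilon$, for a constant $\varepsilon>0$. Equations (10) and (8) give $\tau\le(\log N)^{a_2}$.

*Proof of Theorem 3(iii).* Put $\nu=\sqrt{M-1}$, and choose $\omega\in(0,1)$ with $(2+\omega)\nu<\alpha$. We first show that small sets are subcritical.

For $s\le N/M$, the probability that some set of $s$ nodes spans at least $l=\lceil(1+\omega)s\rceil$ edges is at most

$$\binom Ns\binom{Ms}l\Big(\frac{Ms}N\Big)^l\le\big(C(s/N)^\omega\big)^s .$$

For a small constant $\sigma>0$, the sum over $s\le\sigma N$ tends to zero.

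Let $|U|\le\sigma N$. We use the orientation argument of Hayes [21] in fractional form. By Hall's theorem, each edge of $U$ can be given nonnegative weights $b_{ij}+b_{ji}=1$ with $\sum_jb_{ij}\le1+\omega$ at every node. Summing

$$2u_iu_j\le b_{ij}(\nu u_i^2+u_j^2/\nu)+b_{ji}(\nu u_j^2+u_i^2/\nu)$$

over edges shows that w.h.p.

$$\Lambda(U)\le(2+\omega)\nu<\alpha\qquad\text{for all }|U|\le\sigma N .\tag{C1}$$

Next we show that $S_\varepsilon$ is small. Fix $k$ and $\varepsilon_1$ with $(1+\varepsilon_0)(1-1/k)>1/(1-\varepsilon_1)$. Let $U_j$ be the set of nodes within distance $j$ of the complement of $S_{\varepsilon_1}$, and let $u$ be the Perron vector of $G$. The edge boundaries of $U_1,\dots,U_k$ are disjoint, so one of them carries at most a fraction $1/k$ of $u^TAu$. For that $j$,

$$(1-1/k)\Lambda(G)\le\max\{\Lambda(U_j),\Lambda(G\setminus U_j)\}.$$

The left side exceeds $\alpha/(1-\varepsilon_1)$, whereas $\Lambda(G\setminus U_j)\le\alpha/(1-\varepsilon_1)$ by (9). Hence $\Lambda(U_j)>\alpha$, and (C1) forces $|U_j|>\sigma N$.

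By expansion, $|U_R|\ge(1-\sigma)N$ for a constant $R$. Put $\varepsilon=\varepsilon_1(1+\alpha)^{-R}$. By (10), $S_\varepsilon$ is disjoint from $U_R$, so (C1) applies to it. Lemma 1 gives

$$\gamma\ge\frac\varepsilon5\big(1-\beta(2+\omega)\nu\big)>0.\qquad\square$$
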